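\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\mcal{\mathcal}
\def\RB{R_{\mathrm{b}}}
\def\RF{R_{\mathrm{f}}}
\def\EB{\mathbb{E}^*_\mu[R_{\mathrm{b}}]}
\def\EF{\mathbb{E}^*_\mu[R_{\mathrm{f}}]}
\def\asys{\alpha_{\mathrm{sys}}}
\def\env{\mathsf{E}}
\def\one{\mathbf{1}}

\title{\LARGE\bf The optimal risk-security tradeoff of monotone algorithms\\
in graphical coordination games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a network choose between a superior and an inferior convention, and an operator must protect their welfare from two attacks. A broad attack gives each agent an imposter neighbor, and a focused attack fixes the actions of some agents. Paarporn, Alizadeh and Marden showed that log-linear learning with a randomly drawn positive payoff gain trades one worst-case risk against the other, and left the limit of this tradeoff open. We determine that limit, and show that it can be beaten by sometimes making the agents favor the inferior convention. For every positive budget on focused risk, we give a distribution of gains whose broad risk is the least possible among all monotone algorithms that cannot tell an imposter from a fixed agent. This class includes heterogeneous gains and non-logit noise. The optimal tradeoff is an explicit polygonal curve. At budget $1/4$ it improves on every distribution of positive gains by a factor that is unbounded as the two conventions become equally valuable. For budgets of at least $1/4$, the design is optimal even without the monotonicity restriction.
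\end{abstract}

\section{Introduction}

A networked system whose agents act on local observations can be steered by anyone able to corrupt those observations. An operator who hardens the agents' decision rule against one kind of corruption may weaken it against another. The design problem is then to find which pairs of guarantees can hold together.

Paarporn, Alizadeh and Marden \cite{PAM} posed this problem for graphical coordination games. Each agent picks a convention, $x$ or $y$. An edge is worth $1+\asys>1$ if both ends pick $x$, is worth $1$ if both pick $y$, and is otherwise worthless. The agents run log-linear learning with a perceived gain $\alpha>0$ in place of $\asys$. Raising $\alpha$ protects against \emph{broad} attacks, which attach an imposter to every agent. It also exposes the system to \emph{focused} attacks, which fix the actions of some agents. The risk of an attack is the fraction of optimal welfare that is lost.

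The main results of \cite{PAM} give both worst-case risks for a single gain and for a lottery over finitely many gains $\alpha\ge\asys$. For each list of gains, a linear program then gives the best tradeoff. The authors leave open the ``limit'' frontier that is approached as the list is refined. Their results also concern one family of algorithms, so they do not say whether another family does better.

The first contribution of this paper is a formula for both worst-case expected risks under any distribution of gains $\alpha>-1$ with no atom at $\alpha=0$ (Theorem~\ref{thm:risks}). A negative gain makes the agents favor the inferior convention $y$. Once such gains are allowed, the worst networks for broad attacks include double stars.

The second contribution is the optimal tradeoff (Theorem~\ref{thm:frontier}). We consider algorithms that cannot tell an imposter from a fixed agent and that are \emph{monotone}: freezing some agents at a convention never makes the others less likely to adopt it. For each budget $\gamma>0$ on focused risk we find the least broad risk $V(\gamma)$ of such an algorithm. It is attained by log-linear learning with one random gain shared by all agents. If $\gamma\ge1/4$ or $\asys\ge1$, this design remains optimal when monotonicity is dropped. In all cases, dropping monotonicity can gain at most a factor of $3$ in focused risk and $2$ in broad risk (Theorem~\ref{thm:all}).

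The third contribution is the limit frontier $V^+$ sought in \cite{PAM}, and its comparison with $V$ (Corollary~\ref{cor:limit}). We show that $V<V^+$ at every positive budget that precedes the last sloping segment of $V^+$. Such budgets exist whenever $\asys<1$. At $\gamma=1/4$ we have $V\le\asys$, whereas $V^+\ge 1/8-o(1)$ as $\asys\to0$.

Adversarial influence on log-linear learning was studied without an operator in \cite{BM,BBM,PCBAM}. In \cite{CB} the operator defends the system by choosing the network. In \cite{HCB} it tunes the temperature of log-linear learning in covering games with compromised communication. To our knowledge, \cite{PAM} is the strongest earlier result on the tradeoff studied here. We take from it the model, the single-star examples, and the idea of grouping agents by the gain at which they switch conventions. We also use two standard tools, the nesting of parametric supermodular maximizers \cite{Topkis,GGT} and the coupling of attractive spin systems \cite{Liggett}. Lower bounds from indistinguishable scenarios are familiar in resilient distributed optimization \cite{SG}.

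\section{Preliminaries}

\subsection{Graphical coordination games}

Let $G=(\mcal N,\mcal E)$ be a connected simple graph with at least three nodes, whose labels are arbitrary. We identify an action profile with the set $Y\subseteq\mcal N$ of agents playing $y$, and write $e(Y)$ for the number of edges inside $Y$. Fix $\asys>0$ and put
\[
s:=1+\asys,\qquad \rho:=1-1/s .
\]
The \emph{welfare} of a profile is
\[
W(Y):=s\,e(\mcal N\setminus Y)+e(Y).
\]
This is half the welfare of \cite{PAM}, which does not affect any ratio.

\subsection{Log-linear learning algorithm}

The operator chooses a perceived gain $\alpha>-1$. It is convenient to work with the \emph{weight} $g:=1+\alpha>0$, so that positive gains are the weights $g>1$. An agent values $x$ at $g$ times the number of its neighbors playing $x$, and values $y$ at the number of its neighbors playing $y$. In each step a uniformly chosen agent revises, and picks an action with probability proportional to $\exp(\beta\cdot\text{value})$.

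In a game with an exact potential $\Phi$ \cite{MS}, the stationary distribution of this process is proportional to $e^{\beta\Phi}$ \cite{Blume,MarSha}. As $\beta\to\infty$ it tends to the uniform distribution on the maximizers of $\Phi$, called the \emph{stochastically stable states}.

\section{Models of adversarial influence}

\subsection{Broad attacks and worst-case risk metric}

A broad attack is a partition $S=(S_x,S_y)$ of $\mcal N$. Each agent in $S_x$ gets one extra neighbor that always plays $x$, and each agent in $S_y$ gets one that always plays $y$. These imposters influence decisions but do not count toward $W$. The game has the potential
\begin{equation}\label{eq:potential}
\Phi_g(Y):=g\,\xi(Y)+\eta(Y),\qquad
\xi(Y):=e(\mcal N\setminus Y)+|S_x\setminus Y|,\qquad
\eta(Y):=e(Y)+|S_y\cap Y| .
\end{equation}
The risk of a profile $Y$ is $1-W(Y)/(s|\mcal E|)$. Let $\RB(g,S;G)$ be the largest risk of a maximizer of $\Phi_g$.

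The following constants recur throughout. For integers $k,\ell\ge1$, let
\begin{equation}\label{eq:constants}
g_k:=\frac{2k-1}{k},\qquad h_\ell:=\frac{\ell}{2\ell-1},\qquad
A_k:=1+(k-1)\rho,\qquad C_\ell:=1-\ell\rho .
\end{equation}
Thus $\frac12<h_\ell\le1\le g_k<2$ and $A_k-C_\ell=(k+\ell-1)\rho$. In this notation, \cite[Thm.~1]{PAM} says that the worst case of $\RB$ is $A_k/k$ for $g\in(g_{k-1},g_k]$ with $k\ge2$, is $\rho$ for $g\in[2,\frac52]$, and is $0$ for $g>\frac52$.

\subsection{Focused attacks and worst-case risk metric}

A focused attack $F$ fixes the actions of a nonempty proper subset of the agents. Fixed agents count toward $W$. Call a profile \emph{admissible} if it agrees with $F$. The potential is $g\,e(\mcal N\setminus Y)+e(Y)$, restricted to admissible profiles. The risk of $Y$ is $1-W(Y)/W^*$, where $W^*>0$ is the largest admissible welfare. Let $\RF(g,F;G)$ be the largest risk of a potential maximizer. By \cite[Thm.~2]{PAM}, its worst case for $g>1$ is $\varphi(g)$, where
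\[
\varphi(t):=1-\min\{t/s,\;s/t\},\qquad t>0.
\]

\subsection{General algorithms and their risks}

Imposters and fixed agents both appear to the other agents as neighbors that never move. We call them \emph{frozen} neighbors.

An \emph{environment} $\env$ consists of a finite graph $H$ of agents together with, for each agent, its numbers of frozen neighbors playing $x$ and playing $y$. A broad attack yields an environment with $H=G$ and one frozen neighbor per agent. A focused attack yields one in which $H$ is induced by the unfixed agents.

\begin{definition}
An \emph{algorithm} assigns to every environment $\env$ a probability distribution $\Pr_\env$ on the profiles of its agents. Its \emph{broad risk} is the supremum of the expected risk over all graphs and broad attacks. Its \emph{focused risk} is the same supremum over focused attacks.
\end{definition}

The distribution $\Pr_\env$ represents long-run play. An algorithm in this sense may be centralized and may know which neighbors are frozen. The only restriction is that it sees nothing beyond the environment, so it cannot tell an imposter from a fixed agent.

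For a nonempty set $T$ of agents and $\sigma\in\{x,y\}$, define the environment $\env[T,\sigma]$ as follows. Keep the agents of $T$, the edges among them and their frozen neighbors. Replace each edge from $T$ to an agent outside $T$ by a further frozen neighbor playing $\sigma$.

\begin{definition}
An algorithm is \emph{monotone} if for every environment $\env$ and all nonempty sets of agents $U\subseteq T$,
\begin{equation}\label{eq:monotone}
\Pr\nolimits_{\env[T,x]}(U\subseteq Y)\;\le\;\Pr\nolimits_{\env}(U\subseteq Y)\;\le\;\Pr\nolimits_{\env[T,y]}(U\subseteq Y).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:monotone}
Suppose that in each step a uniformly chosen agent $i$ revises and picks $y$ with probability $\psi_i(d,n,a)\in(0,1)$. Here $d$ is its number of neighbors, frozen ones included, $n$ is the number of them playing $y$, and $a$ is its current action. Suppose that $\psi_i$ does not otherwise depend on the environment, is nondecreasing in $n$, and satisfies $\psi_i(d,n,x)\le\psi_i(d,n,y)$. Then the stationary distributions form a monotone algorithm. Pointwise limits of monotone algorithms are monotone, and so are mixtures whose mixing law does not depend on the environment.
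\end{lemma}

The proof is in the Appendix. The lemma covers log-linear learning with any $\beta\le\infty$ and with gains that vary with an agent's label or degree. It also covers best response with mistakes, imitation with mutation, and shared or private randomization of all these parameters.

\section{Randomized operator strategies}

\subsection{Worst-case expected risks}

A \emph{strategy} is a Borel probability measure $\mu$ on $(0,\infty)$. The operator draws one weight $g$ from $\mu$ and gives it to all agents. As in \cite{PAM}, the adversary knows $\mu$ but not the draw. The worst-case expected risks are
\[
\EB:=\sup_{G,S}\int \RB(g,S;G)\,d\mu(g),\qquad
\EF:=\sup_{G,F}\int \RF(g,F;G)\,d\mu(g).
\]
Write $M(t):=\mu((0,t])$ and $M^-(t):=\mu((0,t))$.

\begin{theorem}\label{thm:risks}
Let $\mu$ be a strategy with $\mu(\{1\})=0$. Then
\begin{align}
\EB&=\max\left\{\rho M(\tfrac52),\;\sup_{k,\ell\ge1}\frac{A_kM(g_k)-C_\ell M^-(h_\ell)}{k+\ell-1}\right\},\label{eq:broad}\\
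\EF&=\max\left\{\sup_{0<t<s}\varphi(t)M(t),\;\sup_{t>s}\varphi(t)\bigl(1-M^-(t)\bigr)\right\}.\label{eq:focused}
\end{align}
\end{theorem}

For finitely supported $\mu$ on $[s,\infty)$, these formulas reduce to \cite[Thm.~3]{PAM}. Two features of the general case drive the rest of the paper. In \eqref{eq:broad}, mass below $1$ enters with a negative sign when $\ell<1/\rho$. In \eqref{eq:focused}, the two tails of $\mu$ are combined by a maximum, so each can use the whole budget of focused risk.

\subsection{The optimal risk tradeoff}

For a budget $\gamma>0$, define
\[
P_\gamma(t):=\begin{cases}0, & t\le s,\\ \max\{0,\,1-\gamma/\varphi(t)\}, & t>s.\end{cases}
\]
This function is continuous and nondecreasing in $t$. Let
\begin{equation}\label{eq:V}
V(\gamma):=\max\left\{\rho P_\gamma(\tfrac52),\;
\sup_{k\ge1,\ 1\le\ell<1/\rho}\frac{A_kP_\gamma(g_k)-C_\ell\,\gamma/\varphi(h_\ell)}{k+\ell-1}\right\}.
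\end{equation}

We now define a strategy $\mu_\gamma$. If $s>\frac52$, it is the point mass at $s$. If $s\le\frac52$, it has the distribution function
\begin{equation}\label{eq:design}
M(t)=\begin{cases}
0,& t<\frac12,\\
\min\{u,\gamma/\varphi(t)\},& \frac12\le t<1,\\
\max\{u,P_\gamma(t)\},& 1\le t<3,\\
1,& t\ge3,
\end{cases}
\qquad
u:=\frac{1}{1-\rho}\max\Bigl\{0,\ \sup_{k\ge1}\bigl(A_kP_\gamma(g_k)-kV(\gamma)\bigr)\Bigr\}.
\end{equation}
The number $u$ is the probability of drawing a negative gain.

\begin{theorem}\label{thm:frontier}
Let $\asys>0$ and $\gamma>0$.
\begin{itemize}
\item[(a)] Every monotone algorithm with focused risk at most $\gamma$ has broad risk at least $V(\gamma)$.
\item[(b)] The strategy $\mu=\mu_\gamma$ satisfies $\EF\le\gamma$ and $\EB=V(\gamma)$.
\item[(c)] For every $\varepsilon>0$, some finitely supported strategy satisfies $\EF\le\gamma+\varepsilon$ and $\EB\le V(\gamma)$.
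\end{itemize}
\end{theorem}

In particular, none of the variations covered by Lemma~\ref{lem:monotone} improves on a single shared random gain. Much of this conclusion holds without monotonicity.

\begin{theorem}\label{thm:all}
Let $\gamma>0$. Every algorithm with focused risk at most $\gamma$, monotone or not, has broad risk at least
\[
\max\bigl\{\rho P_\gamma(\tfrac52),\ \tfrac12V(3\gamma)\bigr\}.
\]
If $\gamma\ge\frac14$ or $\asys\ge1$, then $V(\gamma)=\rho P_\gamma(\frac52)$, so $\mu_\gamma$ is optimal among all algorithms.
\end{theorem}

\subsection{Improvement of risk tradeoffs}

We next compare $V$ with the best that positive gains can achieve. Define
\begin{equation}\label{eq:Vplus}
V^+(\gamma):=\max\left\{\rho P_\gamma(\tfrac52),\;\sup_{k\ge1}\frac{A_k}{k}P_\gamma(g_k)\right\}.
\end{equation}
Comparing terms gives $V\le V^+$.

\begin{corollary}\label{cor:limit}
Let $\gamma>0$.
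\begin{itemize}
\item[(a)] The least value of $\EB$ over strategies on $(1,\infty)$ with $\EF\le\gamma$ is $V^+(\gamma)$. For every $\varepsilon>0$, some finitely supported strategy on $[s,\infty)$ has $\EF\le\gamma+\varepsilon$ and $\EB\le V^+(\gamma)$. Thus $V^+$ is the limit frontier of \cite[Sec.~IV-C]{PAM}.
\item[(b)] If $V^+(\gamma)>\rho P_\gamma(\frac52)$, then $V(\gamma)<V^+(\gamma)$. When $\asys<1$, this holds for all sufficiently small $\gamma$.
\item[(c)] We have $V(\frac14)\le\asys$ and $\liminf_{\asys\to0}V^+(\frac14)\ge\frac18$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) By \eqref{eq:focused}, the constraint $\EF\le\gamma$ forces $M\ge P_\gamma$. For a strategy on $(1,\infty)$ we have $M^-(h_\ell)=0$, so \eqref{eq:broad} becomes $\max\{\rho M(\frac52),\sup_k A_kM(g_k)/k\}$. This is at least $V^+(\gamma)$. Equality is attained by \eqref{eq:design} with $u$ replaced by $0$, or by the point mass at $s$ if $s>\frac52$. The rounding in the proof of Theorem~\ref{thm:frontier}(c) gives the finitely supported strategies.

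(b) Since $C_\ell\gamma>0$, each fraction in \eqref{eq:V} is strictly less than $V^+(\gamma)$. There are finitely many $\ell$, and for each of them the limit superior of the fractions as $k\to\infty$ is at most $\rho P_\gamma(\frac52)<V^+(\gamma)$. Hence $V(\gamma)<V^+(\gamma)$. If $s<2$, pick $k$ with $g_k>s$. Then $A_kP_\gamma(g_k)/k\to A_k/k>\rho$ as $\gamma\to0$.

(c) Theorem~\ref{thm:all} gives $V(\frac14)\le\rho\le\asys$. As $s\to1$, the term $k=3$ of $V^+(\frac14)$ tends to $\frac13(1-\frac14\cdot\frac52)=\frac18$.
\end{proof}

\begin{remark}\label{rem:polygon}
For fixed $\asys$, finitely many terms of \eqref{eq:V} and \eqref{eq:Vplus} suffice for all $\gamma$. Hence $V$ and $V^+$ are convex and piecewise linear with finitely many pieces. The proof is in the Appendix.
\end{remark}

Table~\ref{tab:values} evaluates the frontiers at the system gain used for the numerical example in \cite{PAM}.

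\begin{table}[h]
\centering
\caption{Least broad risk for $\asys=1/4$, to three decimals.}\label{tab:values}
\begin{tabular}{l|cccc}
Budget $\gamma$ on focused risk & $0.05$ & $0.10$ & $0.15$ & $0.20$\\ \hline
One positive gain \cite{PAM} & $0.600$ & $0.600$ & $0.600$ & $0.467$\\
Any distribution of positive gains, $V^+$ & $0.420$ & $0.280$ & $0.190$ & $0.124$\\
Any monotone algorithm, $V$ & $0.320$ & $0.182$ & $0.140$ & $0.120$
\end{tabular}
\end{table}

The improvement has a simple cause. The worst broad attacks on small positive gains leave an edge between a group playing $y$ and a single agent playing $x$. A negative gain makes that agent give in, so the worthless edge becomes a coordinated one. This choice is costly under focused attacks whose best answer is $x$. Gains above $\asys$ lose nothing on those attacks, so that part of the budget is available.

\section{Proof of Theorem~\ref{thm:risks}: worst-case expected risks}

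\subsection{Relevant notation for the analysis}

Fix a broad attack $S$ on $G$. Let $\partial(Y)$ be the number of edges with exactly one end in $Y$. The risk of $Y$ equals $\Lambda(Y)/|\mcal E|$, where the \emph{loss} is
\begin{equation}\label{eq:loss}
\Lambda(Y):=\rho\,e(Y)+\partial(Y)=\rho\bigl(e(Y)+\partial(Y)\bigr)+(1-\rho)\,\partial(Y).
\end{equation}

\begin{lemma}\label{lem:nested}
If $g<g'$, $Y$ maximizes $\Phi_g$ and $Y'$ maximizes $\Phi_{g'}$, then $Y'\subseteq Y$. The only maximizer is $\mcal N$ for small $g$, and is $\varnothing$ for $g>\frac52$.
\end{lemma}

\begin{proof}
The functions $\xi$ and $\eta$ are supermodular, and $\xi$ is nonincreasing. Hence
\[
0\le\Phi_{g'}(Y')-\Phi_{g'}(Y\cap Y')\le\Phi_{g}(Y')-\Phi_{g}(Y\cap Y')\le\Phi_g(Y\cup Y')-\Phi_g(Y)\le0 .
\]
Equality throughout gives $\xi(Y')=\xi(Y\cap Y')$ and $\eta(Y')=\eta(Y\cap Y')$. Suppose $i\in Y'\setminus Y$, and let $j$ be a neighbor of $i$. If $j\in Y'$, the edge $ij$ makes $\eta(Y')>\eta(Y\cap Y')$. Otherwise it makes $\xi(Y\cap Y')>\xi(Y')$. Both are contradictions, so $Y'\subseteq Y$.

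The claim for small $g$ holds because $\mcal N$ is the unique maximizer of $\eta$. Now let $g>\frac52$, let $Y\neq\varnothing$, and let $T$ be a connected component of $Y$ that meets $m$ edges. Switching $T$ to $x$ gains at least $gm$ and loses at most $e(T)+|T|\le2e(T)+1$. Either $m\ge e(T)+1$, or $T=\mcal N$ and $m=e(T)\ge2$. In both cases $2e(T)+1\le\frac52m<gm$, so $Y$ is not a maximizer.
\end{proof}

For each $g$, choose a maximizer $Y_g$ of $\Phi_g$ with the largest loss. By Lemma~\ref{lem:nested}, as $g$ increases $Y_g$ runs through a chain
\[
\mcal N=Y^0\supsetneq Y^1\supsetneq\dots\supsetneq Y^J=\varnothing ,
\]
taking each value on an interval, possibly a single point. Let $t_j\le\frac52$ be the common endpoint of the intervals of $Y^{j-1}$ and $Y^j$. By continuity, both sets maximize $\Phi_{t_j}$.

A \emph{layer} is a connected component $T$ of some $Y^{j-1}\setminus Y^j$. Its threshold is $t_T:=t_j$. Let $o_T$ count the edges from $T$ to $\mcal N\setminus Y^{j-1}$, and let $i_T$ count the edges from $T$ to $Y^j$. Put
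\[
m_T:=e(T)+o_T,\qquad \delta_T:=o_T-i_T,\qquad p_T:=\mu\{g: T\subseteq Y_g\}.
\]
Then $M^-(t_T)\le p_T\le M(t_T)\le M(\frac52)$.

For every set $Y$ in the chain, the layers inside $Y$ satisfy $\sum m_T=e(Y)+\partial(Y)$ and $\sum\delta_T=\partial(Y)$. Taking $Y=\mcal N$ and using \eqref{eq:loss}, we get
\begin{equation}\label{eq:sums}
\sum_Tm_T=|\mcal E|,\qquad\sum_T\delta_T=0,\qquad
\int\Lambda(Y_g)\,d\mu(g)=\sum_Tp_T\bigl(\rho m_T+(1-\rho)\delta_T\bigr).
\end{equation}

The next lemma limits how much a layer of a given size and threshold can change the number of miscoordinated edges.

\begin{lemma}\label{lem:layer}
Let $T$ be a layer.
\begin{itemize}
\item[(i)] If $\delta_T>0$, there is an integer $k\ge1$ with $k\delta_T\le m_T$ and $t_T\le g_k$.
\item[(ii)] If $\delta_T<0$, there is an integer $\ell\ge1$ with $(\ell-1)|\delta_T|\le m_T$ and $t_T\ge h_\ell$.
\end{itemize}
\end{lemma}

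\begin{proof}
Distinct components $T$ of $Y^{j-1}\setminus Y^j$ are not adjacent. So the increments $\Phi_{t_j}(Y^j\cup T)-\Phi_{t_j}(Y^j)$ add up to $\Phi_{t_j}(Y^{j-1})-\Phi_{t_j}(Y^j)=0$. None is positive, so each is zero. Dropping the subscript $T$, this says
\begin{equation}\label{eq:tie}
t\,(m+|T\cap S_x|)=e(T)+i+|T\cap S_y| .
\end{equation}
Since $T$ is connected, $|T|\le e(T)+1$.

(i) Here $m\ge o\ge\delta$, so $k:=\lfloor m/\delta\rfloor\ge1$. By \eqref{eq:tie},
\[
tm\le 2e(T)+i+1=2m-2\delta-i+1\le 2m-(2\delta-1).
\]
Also $m\le k\delta+\delta-1\le k(2\delta-1)$. Hence $t\le2-1/k=g_k$.

(ii) Put $d:=-\delta$ and $\ell:=\lfloor m/d\rfloor+1$. We have $e(T)+i=m+d$ and $|T|\le m+1$, so \eqref{eq:tie} gives $t\ge(m+d)/(2m+1)$. From $m\le\ell d-1$ we get $m+\ell\le\ell d+\ell-1\le(2\ell-1)d$. This rearranges to $(m+d)/(2m+1)\ge h_\ell$.
\end{proof}

\subsection{Characterization of the worst-case expected broad risk}

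Two families of broad attacks give the lower bound.

The \emph{$y$-path} is the path on three nodes with $S_y=\mcal N$.

The \emph{double star} $D_{k,\ell}$, for $k+\ell\ge3$, consists of a star $K$ on $k$ nodes with center $c$, a star $L$ on $\ell$ nodes with center $c'$, and the edge $cc'$. Its attack is $S_y=K$, $S_x=L$. It has $k+\ell-1$ edges, and $\Lambda(K)=A_k$. With $\theta:=\max\{1,g\}$, maximizing over the actions of the leaves gives the following potentials.
\begin{equation}\label{eq:table}
\begin{array}{c|c}
\text{actions of }(c,c') & \text{largest value of }\Phi_g\\ \hline
(y,x) & 2k-1+g(2\ell-1)\\
(x,x) & (k-1)\theta+2g\ell\\
(y,y) & 2k+(\ell-1)\theta\\
(x,y) & (k+\ell-2)\theta
\end{array}
\end{equation}

\begin{proof}[Proof of \eqref{eq:broad}]
Let $z$ denote the right-hand side of \eqref{eq:broad}.

\emph{Lower bound.} On the $y$-path, $\Phi_g(\mcal N)=5$ is the largest potential with the center playing $y$. With the center playing $x$, the potential is at most $2\max\{1,g\}$. So $\mcal N$, whose risk is $\rho$, is a maximizer for $g\le\frac52$. This gives $\EB\ge\rho M(\frac52)$.

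On $D_{k,\ell}$, \eqref{eq:table} shows that $\mcal N$ is a maximizer for $g<h_\ell$ and that $K$ is a maximizer for $h_\ell\le g\le g_k$. The expected loss is therefore at least
\[
(k+\ell-1)\rho\,M^-(h_\ell)+A_k\bigl(M(g_k)-M^-(h_\ell)\bigr)=A_kM(g_k)-C_\ell M^-(h_\ell).
\]
The remaining term of \eqref{eq:broad}, with $k=\ell=1$, equals $\rho M(1)\le\rho M(\frac52)$ because $\mu(\{1\})=0$. Hence $\EB\ge z$.

\emph{Upper bound.} By the definition of $z$, for all $k$ and $\ell$,
\[
A_kM(g_k)-kz\le C_\ell M^-(h_\ell)+(\ell-1)z .
\]
Define $v$ by letting $(1-\rho)v$ be the infimum of the right-hand side over $\ell$. Since $A_k=(1-\rho)+k\rho$ and $C_\ell=(1-\rho)-(\ell-1)\rho$, we obtain for all $k$ and $\ell$
\begin{align}
(1-\rho)\bigl(M(g_k)-v\bigr)&\le k\bigl(z-\rho M(g_k)\bigr),\label{eq:up}\\
(1-\rho)\bigl(v-M^-(h_\ell)\bigr)&\le(\ell-1)\bigl(z-\rho M^-(h_\ell)\bigr).\label{eq:down}
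\end{align}
The case $\ell=1$ gives $v\le M^-(1)$, so $\rho v\le z$.

We claim that every layer of every broad attack satisfies
\begin{equation}\label{eq:claim}
(1-\rho)(p_T-v)\,\delta_T\le(z-\rho p_T)\,m_T .
\end{equation}
The right-hand side is nonnegative because $p_T\le M(\frac52)$. So only two cases need an argument.

Suppose $\delta_T>0$ and $p_T>v$. Take $k$ from Lemma~\ref{lem:layer}(i). Then $p_T\le M(g_k)$, so \eqref{eq:up} implies $(1-\rho)(p_T-v)\le k(z-\rho p_T)$. Multiplying by $\delta_T$ and using $k\delta_T\le m_T$ gives \eqref{eq:claim}.

Suppose $\delta_T<0$ and $p_T<v$. Take $\ell$ from Lemma~\ref{lem:layer}(ii), so that $M^-(h_\ell)\le p_T<v$. The inequality
\[
(1-\rho)(v-q)\le(\ell-1)(z-\rho q)
\]
is affine in $q$. It holds at $q=M^-(h_\ell)$ by \eqref{eq:down}, and at $q=v$ because $\rho v\le z$. Hence it holds at $q=p_T$. Multiplying by $|\delta_T|$ and using $(\ell-1)|\delta_T|\le m_T$ gives \eqref{eq:claim}.

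Finally, sum \eqref{eq:claim} over all layers. The terms in $v$ cancel because $\sum_T\delta_T=0$, and \eqref{eq:sums} yields $\int\Lambda(Y_g)\,d\mu\le z|\mcal E|$.
\end{proof}

\subsection{Characterization of the worst-case expected focused risk}

\begin{proof}[Proof of \eqref{eq:focused}]
Let $z$ denote the right-hand side of \eqref{eq:focused}.

\emph{Lower bound.} Take a star with an unfixed center, $n\ge1$ leaves fixed at $x$ and $n'\ge1$ leaves fixed at $y$. Put $t=n'/n$. If $t>s$, playing $x$ has risk $\varphi(t)$ and is stochastically stable for $g\ge t$. If $t<s$, playing $y$ has risk $\varphi(t)$ and is stochastically stable for $g\le t$. Rational $t$ suffice in \eqref{eq:focused}, because $M$ is right-continuous and $M^-$ is left-continuous. Hence $\EF\ge z$.

\emph{Upper bound.} Fix a focused attack, and let $f(g)$ be the maximum of its potential at weight $g$. Then $f(s)=W^*$. The function $f$ is a maximum of finitely many affine functions with nonnegative slopes and intercepts. On $(0,\infty)$ it therefore has the form
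\[
f(g)=b_0+b_1g+\sum_j\Delta_j\max\{g,\tau_j\},\qquad b_0,b_1\ge0,\quad\Delta_j,\tau_j>0 .
\]
Here the $\tau_j$ are the breakpoints, $b_1$ is the first slope and $b_0$ is the last intercept.

Let $Y$ be a maximizer at weight $g$. The line $t\mapsto t\,e(\mcal N\setminus Y)+e(Y)$ supports $f$ at $g$ and has value $W(Y)$ at $s$. Its slope lies between the one-sided derivatives of $f$ at $g$, so
\[
f(s)-W(Y)\le\sum_{j:\ \tau_j\text{ between }s\text{ and }g}\Delta_j\,|\tau_j-s| ,
\]
with endpoints included. Now $|\tau_j-s|=\varphi(\tau_j)\max\{s,\tau_j\}$. The probability that $\tau_j$ lies between $s$ and $g$ is $M(\tau_j)$ if $\tau_j<s$, and is $1-M^-(\tau_j)$ if $\tau_j>s$. So the expected welfare shortfall is at most $z\sum_j\Delta_j\max\{s,\tau_j\}\le zf(s)$.
\end{proof}

\section{Proof of Theorems \ref{thm:frontier} and \ref{thm:all}: optimal tradeoffs}

\subsection{Lower bounds}

Each environment used below also arises from a focused attack, namely the one in which every frozen neighbor is a separate fixed leaf. We call this attack its \emph{leaf realization}. In it, the edges to frozen neighbors count toward welfare.

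\begin{lemma}\label{lem:path}
Every algorithm with focused risk at most $\gamma$ has broad risk at least $\rho P_\gamma(\frac52)$.
\end{lemma}

\begin{proof}
We may assume $s<\frac52$. Consider the environment of the $y$-path. In its leaf realization, the profile in which all three agents play $y$ has welfare $5$. Any profile in which the center plays $x$ has welfare at most $2s$, and so has risk at least $\varphi(\frac52)$. The center must therefore play $y$ with probability at least $P_\gamma(\frac52)$. On that event the risk under the broad attack is at least $\rho$.
\end{proof}

\begin{lemma}\label{lem:double}
Consider a profile $Y$ of $D_{k,\ell}$ with $c\in Y$. If $L\not\subseteq Y$, then $\Lambda(Y)\ge A_k$. If $L\subseteq Y$, then $\Lambda(Y)\ge A_k-C_\ell$.
\end{lemma}

\begin{proof}
Every edge that meets $Y$ has loss at least $\rho$, and this includes the $k-1$ edges of $K$. If $L\not\subseteq Y$, the connected set $\{c\}\cup L$ contains both actions, so one of its edges has loss $1$. If $L\subseteq Y$, all $k+\ell-1$ edges meet $Y$.
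\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}(a)]
Lemma~\ref{lem:path} accounts for the first term of \eqref{eq:V}. The fractions with $g_k\le s$ are negative. So fix $k$ with $g_k>s$, which forces $k\ge2$, and fix $\ell<1/\rho$. Let $\env$ be the environment of $D_{k,\ell}$.

In the leaf realization of $\env[K,x]$, the profile in which all of $K$ plays $y$ has welfare $2k-1$. If $c$ plays $x$, the edge to its fixed $x$ neighbor is worth $s$, and the two edges at each of the $k-1$ other agents are worth at most $s$ together. The welfare is then at most $sk$, and the risk is at least $\varphi(g_k)$. By \eqref{eq:monotone},
\[
\Pr\nolimits_\env(c\in Y)\ge\Pr\nolimits_{\env[K,x]}(c\in Y)\ge P_\gamma(g_k).
\]

In the leaf realization of $\env[L,y]$, the welfare is $s(2\ell-1)$ if all of $L$ plays $x$, and is $\ell$ if all of $L$ plays $y$. The latter profile has risk at least $\varphi(h_\ell)$. By \eqref{eq:monotone},
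\[
\Pr\nolimits_\env(L\subseteq Y)\le\Pr\nolimits_{\env[L,y]}(L\subseteq Y)\le\gamma/\varphi(h_\ell).
\]

Since $C_\ell>0$, Lemma~\ref{lem:double} gives $\Lambda(Y)\ge A_k\one[c\in Y]-C_\ell\one[L\subseteq Y]$ for every profile. Taking expectations and dividing by $k+\ell-1$ gives the $(k,\ell)$ fraction of \eqref{eq:V}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Fix $k$ with $g_k>s$, so that $s<2$, and consider $D_{k,k}$. Welfare in the leaf realization of its environment equals $\Phi_s$, and $\Phi_s(K)=(1+s)(2k-1)$. Let $B$ be the event that $c\in Y$ and $L\not\subseteq Y$.

If $c\notin Y$, then $\Phi_s(Y)\le s(3k-1)$ by \eqref{eq:table}. If $L\subseteq Y$, then $\Phi_s(Y)\le3k-1$. Outside $B$, the risk under the focused attack is therefore at least
\[
1-\frac{s(3k-1)}{(1+s)(2k-1)}=\frac{\varphi(g_k)}{1+s}\ge\frac{\varphi(g_k)}{3}.
\]
Hence $B$ has probability at least $P_{3\gamma}(g_k)$. By Lemma~\ref{lem:double}, the broad risk is at least $A_kP_{3\gamma}(g_k)/(2k-1)$. Together with Lemma~\ref{lem:path}, this shows that the broad risk is at least $\frac12V^+(3\gamma)\ge\frac12V(3\gamma)$, and also at least $\rho P_\gamma(\frac52)$.

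It remains to evaluate $V$. If $s\ge2$, then $P_\gamma(g_k)=0$ for all $k$, so $V(\gamma)=\rho P_\gamma(\frac52)$. Suppose $s<2$ and $\gamma\ge\frac14$. Since $\varphi(2)+\varphi(\frac12)=2-\frac s2-\frac1{2s}\le1$, we have $1/\varphi(2)+1/\varphi(\frac12)\ge4$. It follows that
\[
P_\gamma(g_k)\le P_\gamma(2)\le\gamma/\varphi(\tfrac12)\le\gamma/\varphi(h_\ell).
\]
Each fraction in \eqref{eq:V} is then at most $(A_k-C_\ell)P_\gamma(g_k)/(k+\ell-1)=\rho P_\gamma(g_k)\le\rho P_\gamma(\frac52)$.
\end{proof}

\subsection{The optimal strategy}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}(b)]
If $s>\frac52$, then $V(\gamma)=0$, and by Theorem~\ref{thm:risks} the point mass at $s$ has both risks equal to zero. Assume $s\le\frac52$, and write $z=V(\gamma)$ and $P=P_\gamma$.

\emph{The strategy is well defined.} Since $z\ge\rho P(\frac52)$ and $P(g_k)\le P(\frac52)$, we have $A_kP(g_k)-kz\le(1-\rho)P(\frac52)$. Hence
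\begin{equation}\label{eq:u1}
u\le P(\tfrac52),\qquad\rho u\le z .
\end{equation}
The definitions of $V$ and $u$ also give
\begin{equation}\label{eq:u2}
(1-\rho)u\le C_\ell\,\gamma/\varphi(h_\ell)+(\ell-1)z\qquad(1\le\ell<1/\rho).
\end{equation}
For $\ell=1$ this reads $u\le\gamma/\varphi(1)$. Thus \eqref{eq:design} is a distribution function that is continuous on $(\frac12,3)$ and equals $u$ on $[1,s]$. In particular, Theorem~\ref{thm:risks} applies, and $M^-(h_\ell)=\min\{u,\gamma/\varphi(h_\ell)\}$ for every $\ell$.

\emph{Focused risk.} For $t<s$ we have $M(t)\le\gamma/\varphi(t)$. On $[1,s)$ this follows from $u\le\gamma/\varphi(1)\le\gamma/\varphi(t)$. For $s<t\le3$ we have $1-M^-(t)\le1-P(t)\le\gamma/\varphi(t)$, and there is no mass above $3$. So $\EF\le\gamma$ by \eqref{eq:focused}.

\emph{Broad risk.} By \eqref{eq:u1}, $\rho M(\frac52)=\rho P(\frac52)\le z$. We show that for all $k,\ell\ge1$,
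\begin{equation}\label{eq:sandwich}
A_kM(g_k)-kz\;\le\;(1-\rho)u\;\le\;C_\ell M^-(h_\ell)+(\ell-1)z .
\end{equation}
If $M(g_k)=P(g_k)$, the left inequality holds by the definition of $u$. Otherwise $M(g_k)=u$, and it follows from $\rho u\le z$.

For the right inequality, suppose first that $M^-(h_\ell)=u$ or $C_\ell\le0$. Then its right-hand side is at least $C_\ell u+(\ell-1)\rho u=(1-\rho)u$. In the remaining case, $M^-(h_\ell)=\gamma/\varphi(h_\ell)$ and $\ell<1/\rho$, and the inequality is \eqref{eq:u2}.

By \eqref{eq:sandwich} and \eqref{eq:broad}, $\EB\le z$. Conversely, log-linear learning with $g$ drawn from $\mu$ and $\beta\to\infty$ is a monotone algorithm by Lemma~\ref{lem:monotone}. It plays only stochastically stable states, so its risks are at most $\EF$ and $\EB$. Part (a) gives $\EB\ge z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}(c)]
We may assume $s\le\frac52$. Take a finite grid in $[\frac12,3]$ that contains both endpoints and has mesh at most $\varepsilon$. Draw a weight from $\mu_\gamma$. Round it down to the grid if it is below $1$, and up to the grid if it is above $s$. There is no mass on $[1,s]$.

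Rounding does not increase $M(t)$ for $t\ge1$. For $t\le1$ it does not decrease $M^-(t)$, which remains at most $u$. So \eqref{eq:sandwich} and the bound $\rho M(\frac52)\le z$ persist, and the broad risk is at most $V(\gamma)$. Each weight moves by at most $\varepsilon$, and $\varphi$ is $1$-Lipschitz with $\varphi(s)=0$. Hence \eqref{eq:focused} increases by at most $\varepsilon$.
\end{proof}

\section{Summary}

We determined the least broad risk that a monotone algorithm can guarantee under a positive budget on focused risk. Log-linear learning with one shared random gain attains it. We also identified the limit frontier of positive gains, and showed that occasionally favoring the inferior convention improves on it at all positive budgets before its last sloping segment. For $\asys<1$ and $\gamma<\frac14$, the exact optimum over non-monotone algorithms is not determined in general. Theorem~\ref{thm:all} locates it within constant factors.

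\appendix

\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
Run the chains on $\env[T,x]$, $\env$ and $\env[T,y]$ together, starting from the profile in which everyone plays $x$. Denote their states by $Y^x$, $Y$ and $Y^y$. In each step, choose one agent $i$ of $\env$ uniformly at random and draw one uniform number in $[0,1]$. In every chain that contains $i$, let $i$ pick $y$ exactly when this number is below its probability $\psi_i$. The other chains stay put, which does not change their stationary distributions.

Suppose $Y^x\subseteq Y\cap T\subseteq Y^y$. An agent $i\in T$ has the same number of neighbors in all three environments. Its numbers of neighbors playing $y$, and its current actions, are ordered in the same way as the three states. So its probabilities $\psi_i$ are ordered too, and the inclusions persist. The chains are irreducible and aperiodic, and letting time tend to infinity gives \eqref{eq:monotone}. These inequalities are linear and non-strict, so they pass to mixtures and limits.
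\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:polygon}]
Each term of \eqref{eq:V} and \eqref{eq:Vplus} is convex and piecewise linear in $\gamma$, and $\ell$ takes finitely many values. It suffices to discard all large $k$. For $s\ge2$ every $k$ can be discarded, so let $s<2$ and fix $k_0$ with $g_{k_0}>s$.

The term with $k=k_0$, and $\ell=1$ in the case of $V$, tends to $A_{k_0}/k_0>\rho$ as $\gamma\to0$. So it exceeds $\rho+\varepsilon$ on $(0,\gamma_1]$ for some $\varepsilon,\gamma_1>0$. Every term with index $k$ is at most $(A_k/k)P_\gamma(2)$, and $A_k/k\to\rho$. For large $k$ this bound is below $\rho+\varepsilon$.

On $[\gamma_1,\infty)$ we have $P_\gamma(2)\le\kappa P_\gamma(\frac52)$ for a constant $\kappa<1$, because $\varphi(2)<\varphi(\frac52)$. So for large $k$ the bound is also at most $\rho P_\gamma(\frac52)$ on that interval.
\end{proof}

\end{document}
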